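# Minimax Joint Precision Learning: How Much a Task Can Improve Graph Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint precision neural networks (PNN-Joint) learn a sparse precision matrix together with a graph neural network that runs on it. Their existing guarantee is the graphical lasso rate plus an uncontrolled task-induced bias, so it cannot show that labels improve the graph. We first sharpen both terms of this guarantee, for the same estimator and under the same assumptions. We then prove that, on some graphs, no local minimizer of the PNN-Joint objective beats the task-agnostic rate, even with noiseless labels. To pass this barrier, we let the labels select the graph and let a held-out joint loss select the filter. For arbitrary labels, the resulting estimator attains the optimal task-agnostic Frobenius rate $r$ with no bias term. When the labels come from a linear or ReLU layer with an unknown increasing filter of order $K$, noise level $\sigma$ and mismatch $\delta$, its mean squared error is at most of order
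$$\min\Big\{r^2,\ \sigma^2r^2+\delta^2+\frac{\min\{K+1,(NT)^{1/3}\}}{T}\Big\}$$
for $N$ variables and $T\gtrsim N$ samples. A matching lower bound shows that this is the minimax rate, with no logarithmic gap.

## I. Introduction

The precision matrix $\Theta_0$ of a Gaussian vector encodes its conditional dependence graph. If $\Theta_0\in\mathbb R^{N\times N}$ has $S$ nonzero off-diagonal entries, the graphical lasso (GL) [3] estimates it from $T$ samples with Frobenius error of order $\sqrt{(N+S)\log N/T}$ [4]. In supervised problems the samples also carry labels, which may depend on the same graph and which GL discards.

Cavallo, Rey, Marques and Isufi [1], [2] exploit these labels by coupling a GL estimate $\Theta$ to the shift operator $\tilde\Theta$ of a neural network. Their main result [1, Theorem 1] states that, if $\|\Theta-\tilde\Theta\|_F\le\xi$, then
$$\|\Theta-\Theta_0\|_F=\mathcal O_P\Big(\sqrt{\frac{(N+S)\log N}{T}}+\frac{\gamma}{1-\alpha}\,\xi\Big),\tag{1}$$
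where $\gamma$ and $\alpha$ weight the coupling and the task.

However, $\xi$ is an outcome of training and need not vanish as $T$ grows. Moreover, the task enters (1) only as a cost: the bound is never smaller than the one obtained by ignoring the labels. In this work we determine how much the labels can help. Our contributions are the following.

**(C1) Sharper Bound for PNN-Joint.** We replace the first term of (1) by the optimal task-agnostic rate, and the second by a smaller, thresholded quantity (Theorem 1).

**(C2) A Barrier.** We show that, for any architecture and any labels, local minimizers of the PNN-Joint objective cannot beat the task-agnostic rate in the worst case (Proposition 1).

**(C3) Task-Aware Rate.** We keep the precision step of [1] and change the other steps. The new estimator needs no assumption on $\xi$, and informative labels reduce its error, down to the dimension-free level $T^{-1/2}$ (Theorem 2, our main result).

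**(C4) Optimality.** We prove a lower bound that matches in the dimension, sample size, sparsity, filter order, noise and mismatch simultaneously (Theorem 3).

The proofs are given in the appendices.

## II. Preliminaries

### A. Precision Filters and Networks

Let $(x_t,y_t)$, $t=1,\dots,T$, be i.i.d. labeled samples with $x_t\in\mathbb R^N$, $N\ge2$. We stack them as the columns of $X$ and $Y$ and set $\hat C=XX^\top/T$. A precision filter of order $K$ maps $x$ to $h(\Theta)x$, where $h$ is a polynomial of degree at most $K$. A precision neural network (PNN) $\Phi(X,\Theta,w)$ composes layers of the form $U\mapsto\phi(\sum_k\Theta^kUW_k)$, possibly followed by a readout. The activation $\phi$ acts entrywise, and $w$ collects the weights.

We write $B_{\rm off}$ for the off-diagonal part of $B$, $\|B\|_1$ for the entrywise $\ell_1$ norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\operatorname{sym}B=(B+B^\top)/2$.

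### B. Graphical Lasso and PNN-Joint

The GL loss is $\mathcal L_{\rm GL}(\Theta)=\langle\hat C,\Theta\rangle-\log\det\Theta+\beta\|\Theta_{\rm off}\|_1$. PNN-Joint [1] alternates over the three variables of
$$\min_{w,\ \tilde\Theta,\ \Theta\in\mathcal C}\ \alpha\,\mathcal L_{\rm task}\big(Y,\Phi(X,\tilde\Theta,w)\big)+(1-\alpha)\mathcal L_{\rm GL}(\Theta)+\frac\gamma2\|\Theta-\tilde\Theta\|_F^2,\tag{2}$$
with $\alpha\in[0,1)$, $\gamma\ge0$ and $\mathcal C=\mathcal C_M=\{0\prec\Theta\preceq MI\}$. With $\kappa=\gamma/(1-\alpha)$, its precision step is
$$\Pi_\kappa(\tilde\Theta)=\arg\min_{\Theta\in\mathcal C}\ \mathcal L_{\rm GL}(\Theta)+\frac\kappa2\|\Theta-\tilde\Theta\|_F^2.\tag{3}$$
The bound (1) is proved for $\Theta=\Pi_\kappa(\tilde\Theta)$. As in [1], we take (3) to be solved exactly.

### C. Data and Task Model

Fix constants $0<\lambda_{\min}<\lambda_{\max}$, $M\ge1/\lambda_{\min}$ and $0<p<P$. Let $\mathcal I=[1/\lambda_{\max},1/\lambda_{\min}]$, and let $\mathcal C_{\mathcal I}\subset\mathcal C_M$ be the set of symmetric matrices with spectrum in $\mathcal I$. The first assumption is that of [1].

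**Assumption 1.** *The inputs are $x_t\sim\mathcal N(0,C_0)$, where $\Theta_0=C_0^{-1}\in\mathcal C_{\mathcal I}$ has at most $S\le N(N-1)$ nonzero off-diagonal entries.*

A gain from the labels requires a link between them and the graph.

**Definition 1.** *For $1\le K\le N-1$, let $\mathcal H$ be the set of polynomials $h$ of degree at most $K$ such that $p\le h'\le P$ and $|h|\le PM$ on $\mathcal I$.*

**Assumption 2.** *Let $\phi(s)=s+\nu|s|$ for a known $\nu\in[0,1]$. The labels are*
$$y_t=\phi(Ax_t)+\sigma z_t,$$
*where $\sigma>0$, $z_t\sim\mathcal N(0,I)$ is independent of $x_t$, and the unknown matrix $A\in\mathbb R^{N\times N}$ satisfies $\|A-h_0(\Theta_0)\|_F\le\delta$ for some unknown $h_0\in\mathcal H$.*

Up to scale, $\phi$ covers the identity, leaky ReLU and ReLU. The synthetic task of [1] has $\nu=0$ and $A=h_0(\Theta_{\rm task})$, with $h_0$ increasing. If $\Theta_{\rm task}\in\mathcal C_{\mathcal I}$, one can take $\delta=P\|\Theta_{\rm task}-\Theta_0\|_F$.

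Our rates are expressed through
$$\ell=\log\frac{eN^2}{N+S},\qquad r^2=\frac{N+S\ell}{T},\qquad D=\min\{K+1,(NT)^{1/3}\}.$$
Note that $1\le\ell\le\min\{N,3\log N\}$. Throughout, $Q$ is a sufficiently large constant depending on $\lambda_{\min}$ and $\lambda_{\max}$. The positive constants $c,c',c_1$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\lambda_{\min},\lambda_{\max},M,p,P,Q$. The values of $c$ and $c'$ may change between lines.

## III. Optimization Algorithm

The labels depend on $h_0$ and $\Theta_0$ only through $A\approx h_0(\Theta_0)$. They therefore cannot detect a distortion of the eigenvalues of $\Theta_0$ that is compensated by the filter. In (2), the $\ell_1$ penalty uses this freedom to shrink the estimate. We avoid the shrinkage by applying the penalty only while the filter is held fixed.

Split the data into three blocks $(X_j,Y_j)$ of $n=\lfloor T/3\rfloor$ samples, with covariances $\hat C_j$ and unpenalized losses $\mathcal L_j(\Theta)=\langle\hat C_j,\Theta\rangle-\log\det\Theta$. In (3), use
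$$\hat C=\hat C_1,\qquad \mathcal C=\mathcal C_{\mathcal I},\qquad \beta=Q\sqrt{\ell/n},\qquad \kappa=P/\sigma .$$
Let $\mathcal G$ be a maximal $(NT)^{-1/2}$-separated subset of $\mathcal H$ in the supremum norm $\|\cdot\|_\infty$ on $\mathcal I$. For each $h\in\mathcal G$, start from $\tilde\Theta^{(0)}=I$ and run Steps 1 and 2 for $i=0,\dots,J$, where $J=\lceil(6P/p)\log T\rceil$.

**Step 1.** Update the precision as in [1]: $\Theta^{(i+1)}=\Pi_\kappa(\tilde\Theta^{(i)})$.

**Step 2.** Set $\tilde\Theta^{(i+1)}=F_h(\Theta^{(i+1)})$, where
$$F_h(\Theta)=\Theta-\frac1P\operatorname{sym}\Big[\big(\phi(h(\Theta)X_1)-Y_1\big)X_1^\dagger\Big],\qquad X_1^\dagger=X_1^\top(X_1X_1^\top)^{-1}.$$
This update feeds back the task residual without differentiating $h$ or $\phi$, an idea taken from the Isotron algorithm [5]. Denote the last iterate by $\Theta_h=\Theta^{(J+1)}$.

**Step 3.** Select the filter on the second block, with no $\ell_1$ penalty:
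$$\hat h\in\arg\min_{h\in\mathcal G}\ \mathcal L_2(\Theta_h)+\frac1{2n}\big\|Y_2-\phi(h(\Theta_h)X_2)\big\|_F^2 .$$

**Step 4.** Let $\Theta_{\rm GL}$ solve (3) with $\kappa=0$. Return as $\hat\Theta$ whichever of $\Theta_{\hat h}$ and $\Theta_{\rm GL}$ has the smaller loss $\mathcal L_3$.

The algorithm uses $S$, $K$, $\sigma$ and the fixed constants, but neither $h_0$ nor $\delta$. A volume argument gives $|\mathcal G|\le(1+2PM\sqrt{NT})^{K+1}$. For fixed $K$, it thus solves polynomially many convex programs.

## IV. Theoretical Analysis

We first analyze the estimator of [1], then the estimator of Section III, and finally all estimators.

### A. Error of PNN-Joint

Let $\mathcal T(B)$ keep the diagonal of $B$ and replace each off-diagonal entry $B_{ij}$ by $\operatorname{sign}(B_{ij})(|B_{ij}|-\beta/2)_+$.

**Theorem 1.** *Let Assumption 1 hold, with $T\ge\ell$, $\beta\ge Q\sqrt{\ell/T}$ and $\mathcal C\in\{\mathcal C_M,\mathcal C_{\mathcal I}\}$. There is a random variable $\zeta$, depending only on $X$, such that for all $\kappa\ge0$ and all symmetric $\tilde\Theta$ the matrix $\Theta=\Pi_\kappa(\tilde\Theta)$ satisfies*
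$$\|\Theta-\Theta_0\|_F\le\frac{M}{\lambda_{\min}}\Big(\zeta+\big\|\mathcal T\big(\kappa(\Theta-\tilde\Theta)\big)\big\|_F\Big).$$
*The bound $\zeta^2\lesssim N/T+S\beta^2$ holds in expectation, and also with probability at least $1-1/N-1/T$.*

Theorem 1 implies (1), because $\|\mathcal T(B)\|_F\le\|B\|_F$ and (1) is trivial for $T<\ell$. It holds for all iterations at once and improves both terms. With $\beta=Q\sqrt{\ell/T}$, the first term is of order $r$, which has no logarithm on the diagonal and none at all for dense graphs. The second term ignores small off-diagonal discrepancies. For example, if all entries of $\kappa(\Theta-\tilde\Theta)$ have magnitude $T^{-1/2}$, it equals $\sqrt{N/T}$, whereas $\kappa\xi\ge N/\sqrt T$.

Theorem 1 still shows no benefit from the task. The next result traces this to the objective (2).

**Proposition 1.** *Let $T\ge N$, $S\ge N$ and $\beta\ge Q\sqrt{\ell/T}$. There is a $\Theta_0$ satisfying Assumption 1 for which, with probability at least $1-c/N$, every local minimizer of (2) has*
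$$\|\Theta-\Theta_0\|_F\gtrsim r .$$
*This holds for all labels, task losses, PNN architectures, $\alpha$ and $\gamma$.*

The obstruction is a shrinkage of scale that the weights absorb. It is consistent with the experiments in [1], which report a scale-invariant error.

### B. Task-Aware Rate

We now state our main result. Define
$$\rho^2=\min\Big\{r^2,\ \sigma^2r^2+\delta^2+\frac DT\Big\}.$$

**Theorem 2.** *Let $T\ge c_1N$ for a sufficiently large constant $c_1$, and let $\hat\Theta$ be the output of Steps 1–4. Under Assumption 1, for any distribution of the labels in $\mathbb R^N$,*
$$\mathbb E\|\hat\Theta-\Theta_0\|_F^2\lesssim r^2 .$$
*If Assumption 2 also holds, then*
$$\mathbb E\|\hat\Theta-\Theta_0\|_F^2\lesssim\rho^2 .$$

The first bound removes the bias term of (1). The second quantifies the gain: the labels multiply the task-agnostic error by $\sigma$, at the price of the mismatch $\delta$ and of a term $\sqrt{D/T}$ for not knowing the filter. The rate improves by an unbounded factor when $\sigma\to0$, $\delta=o(r)$ and $D=o(N+S\ell)$. For instance, let $S\asymp N$, let $K$ be fixed, and let $\delta\le T^{-1/2}$ and $\sigma^2\le1/(N\log N)$. The error is then of order $T^{-1/2}$, while (1) gives at best $\sqrt{N\log N/T}$.

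The condition $T\ge c_1N$ covers every regime in which (1) tends to zero.

The improvement carries over to stability. By Lemma 1 in Appendix A, every filter $h$ that is $P$-Lipschitz on $\mathcal I$ satisfies
$$\|h(\hat\Theta)x-h(\Theta_0)x\|_2=\mathcal O_P(P\rho\|x\|_2).$$
This is the counterpart of [1, Theorem 2], with $\rho$ in place of both the GL rate and the term in $\xi$.

### C. Optimality

**Theorem 3.** *Let $T\ge N$. For every estimator $\check\Theta(X,Y)$,*
$$\sup\ \mathbb E\|\check\Theta-\Theta_0\|_F^2\gtrsim\rho^2,$$
*where the supremum is over all $(\Theta_0,A)$ satisfying Assumptions 1 and 2. If $\check\Theta$ depends only on $X$, the supremum is $\gtrsim r^2$.*

Hence, for $T\ge c_1N$, the minimax risk is of order $\rho^2$ with labels and $r^2$ without them. When $\rho=o(r)$, Steps 1–4 outperform every task-agnostic estimator in the worst case. The term $D/T$ remains even for a perfectly matched task with vanishing noise.

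## V. Related Work

The closest result is (1), whose proof supplies the four-term decomposition that we use for Theorem 1. Its precursor [2] has the same first term and a bias $\|\Theta_0-\tilde\Theta\|_*^{1/2}$ in nuclear norm. Both build on [4]. Penalty levels below the universal one are known to sharpen the logarithm in sparse regression and precision estimation [6], [7], and bounding an error by the thresholded noise is standard in proximal denoising [8]. Theorem 1 applies these ideas to (3).

Transfer learning improves precision estimates by using samples from related populations, and minimax rates are available in that setting [9], [10]. Step 4 follows the practice in that literature of guarding against harmful side information by validation. There, the auxiliary precision matrices resemble the target. Here, the side information passes through an unknown spectral transformation, which causes both Proposition 1 and the term $D/T$.

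Joint identification of a graph and a filter is studied in [11], [12], [13], and bilevel graph learning in [14], [15]. In [14], the weights are fitted at the inner level and the graph is validated at the outer level. Section III reverses these roles. To our knowledge, none of these works gives a minimax rate for estimating a precision matrix from labeled data.

## VI. Conclusion

We sharpened the error bound of PNN-Joint, identified why its objective cannot beat the task-agnostic rate, and gave a modification that attains the minimax task-aware rate. The gain is proved for one-layer tasks with an increasing filter and $T\gtrsim N$, and the computational cost is polynomial only for fixed $K$. Deeper task models, the regime $T\ll N$ and a numerical evaluation remain to be addressed.

## References

[1] A. Cavallo, S. Rey, A. G. Marques, and E. Isufi, "Joint precision neural networks: Task-aware dependency and predictive learning," arXiv:2610.06023, 2026.

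[2] A. Cavallo, S. Rey, A. G. Marques, and E. Isufi, "Precision neural networks: Joint graph and relational learning," *ICASSP*, 2026.

[3] J. Friedman, T. Hastie, and R. Tibshirani, "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, vol. 9, 2008.

[4] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Statist.*, vol. 2, 2008.

[5] A. T. Kalai and R. Sastry, "The Isotron algorithm: High-dimensional isotonic regression," *COLT*, 2009.

[6] T. Sun and C.-H. Zhang, "Sparse matrix inversion with scaled Lasso," *J. Mach. Learn. Res.*, vol. 14, 2013.

[7] P. C. Bellec, G. Lecué, and A. B. Tsybakov, "Slope meets Lasso: Improved oracle bounds and optimality," *Ann. Statist.*, vol. 46, 2018.

[8] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

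[9] S. Li, T. T. Cai, and H. Li, "Transfer learning in large-scale Gaussian graphical models with false discovery rate control," arXiv:2010.11037.

[10] B. Zhao, C. Ma, and M. Kolar, "Trans-Glasso: A transfer learning approach to precision matrix estimation," arXiv:2411.15624.

[11] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from filtered signals: Graph system and diffusion kernel identification," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

[12] A. Natali, M. Coutino, and G. Leus, "Topology-aware joint graph filter and edge weight identification for network processes," *MLSP*, 2020.

[13] R. Shafipour, A. Buciulea, S. Segarra, A. G. Marques, and G. Mateos, "Directed graph topology inference via graph filter identification," arXiv:2606.27455, 2026.

[14] L. Franceschi, M. Niepert, M. Pontil, and X. He, "Learning discrete structures for graph neural networks," *ICML*, 2019.

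[15] C. Zhang, S. Liu, H.-T. Wai, and A. M.-C. So, "Learning graph topology with functional priors via bilevel optimization," arXiv:2606.13885, 2026.

[16] F. Kittaneh, "On Lipschitz functions of normal operators," *Proc. Amer. Math. Soc.*, vol. 94, 1985.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[18] M. Soltanolkotabi, "Learning ReLUs via gradient descent," *NeurIPS*, 2017.

[19] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[21] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

## Appendix A. Auxiliary Lemmas

The Hessian of $-\log\det$ on $\mathcal C_{\mathcal I}$ has eigenvalues in $[\lambda_{\min}^2,\lambda_{\max}^2]$. Hence, for $\Theta\in\mathcal C_{\mathcal I}$,
$$\mathcal K(\Theta):=\langle C_0,\Theta-\Theta_0\rangle-\log\det\Theta+\log\det\Theta_0\asymp\|\Theta-\Theta_0\|_F^2.\tag{4}$$
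This quantity is twice the Kullback–Leibler (KL) divergence between $\mathcal N(0,C_0)$ and $\mathcal N(0,\Theta^{-1})$.

The first inequality of the next lemma is classical [16].

**Lemma 1.** *Let $B,B'$ be symmetric, and let $p_1\le h'\le p_2$ on an interval containing both spectra. Then*
$$\|h(B)-h(B')\|_F\le\max\{|p_1|,|p_2|\}\|B-B'\|_F,\qquad\langle h(B)-h(B'),B-B'\rangle\ge p_1\|B-B'\|_F^2 .$$

**Proof.** Let $u_i$ and $v_j$ be orthonormal eigenvectors of $B$ and $B'$. By the mean value theorem, $u_i^\top(h(B)-h(B'))v_j=\tau_{ij}\,u_i^\top(B-B')v_j$ with $\tau_{ij}\in[p_1,p_2]$. Both claims follow by expanding in the orthonormal basis $\{u_iv_j^\top\}$. ∎

**Lemma 2.** *For all matrices $W$ and $\Delta$,*
$$|\langle W,\Delta\rangle|\le\|\mathcal T(W)\|_F\|\Delta\|_F+\tfrac\beta2\|\Delta_{\rm off}\|_1.\tag{5}$$
*Suppose that $\mathbb P(|W_{ij}|>t)\le2e^{-cT\psi(t)}$ for all $i,j$ and $t>0$, where $\psi(t)=\min\{t,t^2\}$. If $T\ge\ell$ and $\beta\ge Q\sqrt{\ell/T}$ with $Q\ge\max\{2,4/c\}$, then $\mathbb E\|\mathcal T(W)\|_F^2\lesssim(N+S)/T$.*

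**Proof.** The matrix $W-\mathcal T(W)$ has zero diagonal and entries of magnitude at most $\beta/2$, which gives (5). Next, $\psi(\beta/2)\ge Q\ell/(2T)$ and $2\psi(\beta/2+t)\ge\psi(\beta/2)+\psi(t)$. Therefore
$$\mathbb P(|W_{ij}|>\beta/2+t)\le2e^{-\ell}e^{-cT\psi(t)/2}.$$
Integrating the tails, each off-diagonal entry of $\mathcal T(W)$ has second moment $\lesssim e^{-\ell}/T$, and each diagonal entry has second moment $\lesssim1/T$. Finally, $N^2e^{-\ell}\le N+S$. ∎

Part (ii) of the next lemma is a uniform concentration bound of the kind used for ReLU regression in [18]. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Lemma 3.** *Let $X=C_0^{1/2}G$, where $G\in\mathbb R^{N\times n}$ is standard Gaussian and $n/N$ exceeds a large constant. Set $\hat C=XX^\top/n$ and $\Psi(B)=\phi(BX)X^\dagger$. There is an event $\mathcal E$, depending only on $X$, with $\mathbb P(\mathcal E^c)\lesssim e^{-cn}$, such that:*

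*(i) on $\mathcal E$, the singular values of $G/\sqrt n$ lie in $[1/2,2]$;*

*(ii) on $\mathcal E$, $\|\Psi(B)-\Psi(B')-(B-B')\|_F\le\frac p{2P}\|B-B'\|_F$ for all $B,B'\in\mathbb R^{N\times N}$;*

*(iii) $\|\mathbf 1_{\mathcal E}\langle C_0-\hat C,U\rangle\|_{\psi_2}\lesssim\|U\|_F/\sqrt n$ for every fixed $U$.*

**Proof.** (i) With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt N+t$ of $\sqrt n$. This is the standard Gaussian bound (see [17, Section 7.3]). Take $t=\sqrt n/4$ and $n\ge16N$.

(ii) If $a^\top$ is a row of $B$, the corresponding row of $\Psi(B)-B$ is $\nu f(a)^\top\hat C^{-1}$, where $f(a)=n^{-1}\sum_t|a^\top x_t|x_t$. The map $f$ is Lipschitz, with Jacobian $n^{-1}\sum_t\operatorname{sign}(a^\top x_t)x_tx_t^\top$ almost everywhere. Let $g_t$ be the columns of $G$. Given (i), it suffices to show that, for a small constant $\epsilon$,
$$\sup_{a\ne0}\Big\|\frac1n\sum_t\operatorname{sign}(a^\top g_t)g_tg_t^\top\Big\|_2\le\epsilon.\tag{6}$$
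In (6) we use the convention $\operatorname{sign}(0)=1$.

Fix a unit vector $v$, and choose $L=L(\epsilon)$ such that $\mathbb E((v^\top g_t)^2-L)_+\le\epsilon/8$. By Bernstein's inequality, the empirical mean of these variables is at most $\epsilon/4$, except with probability $2e^{-c(\epsilon)n}$.

The variables $\operatorname{sign}(a^\top g_t)\min\{(v^\top g_t)^2,L\}$ are bounded by $L$ and are centered by symmetry. By Sauer's lemma, at most $(en/N)^N$ sign patterns occur as $a$ varies. Symmetrization and the maximal inequality for finite classes then bound the expected supremum over $a$ of their absolute empirical mean by $c'L\sqrt{(N/n)\log(en/N)}$. This is at most $\epsilon/8$ when $n/N$ is large. By the bounded differences inequality, the supremum is at most $\epsilon/4$, except with probability $e^{-c(\epsilon)n}$.

The quadratic form at $v$ of the matrix in (6) is thus at most $\epsilon/2$ in absolute value, for every $a$. A union bound over a $1/4$-net of $9^N$ unit vectors proves (6), with failure probability $\lesssim e^{-cn}$ for large $n/N$.

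(iii) Let $\bar G$ be the Frobenius projection of $G$ on the convex set $\{\|G\|_2\le2\sqrt n\}$, and let $\bar W=C_0-C_0^{1/2}\bar G\bar G^\top C_0^{1/2}/n$. On $\mathcal E$ we have $\bar W=C_0-\hat C$. The map $G\mapsto\langle\bar W,U\rangle$ is Lipschitz with constant $4\lambda_{\max}\|U\|_F/\sqrt n$. Since $\mathbb E\hat C=C_0$, its mean satisfies
$$|\mathbb E\langle\bar W,U\rangle|\lesssim\|U\|_F\sqrt N\;\mathbb E\big[n^{-1}\|G\|_2^2\,\mathbf 1\{\|G\|_2>2\sqrt n\}\big]\lesssim\|U\|_F\sqrt Ne^{-cn}\lesssim\frac{\|U\|_F}{\sqrt n}.$$
Gaussian concentration completes the proof. ∎

## Appendix B. Proof of Theorem 1

Let $\Delta=\Theta-\Theta_0$ and $W=\hat C-C_0$. Since $\Theta_0\in\mathcal C$, optimality in (3) gives a subgradient $\Gamma$ of $\|\Theta_{\rm off}\|_1$ such that
$$0\ge\underbrace{\langle W,\Delta\rangle}_{\text{Term 1}}+\underbrace{\langle C_0-\Theta^{-1},\Delta\rangle}_{\text{Term 2}}+\underbrace{\beta\langle\Gamma,\Delta\rangle}_{\text{Term 3}}+\underbrace{\kappa\langle\Theta-\tilde\Theta,\Delta\rangle}_{\text{Term 4}} .$$

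**Term 1.** By (5), it is at least $-\|\mathcal T(W)\|_F\|\Delta\|_F-\frac\beta2\|\Delta_{\rm off}\|_1$.

**Term 2.** It equals $\|\Theta_0^{-1/2}\Delta\Theta^{-1/2}\|_F^2$, which is at least $(\lambda_{\min}/M)\|\Delta\|_F^2$.

**Term 3.** For $i\ne j$, we have $\Gamma_{ij}\Delta_{ij}=|\Delta_{ij}|$ outside the support of $\Theta_0$, and $\Gamma_{ij}\Delta_{ij}\ge-|\Delta_{ij}|$ on it. The term is therefore at least $\beta\|\Delta_{\rm off}\|_1-2\beta\sqrt S\|\Delta\|_F$.

**Term 4.** Set $\zeta=\|\mathcal T(W)\|_F+2\beta\sqrt S$. The three bounds above give
$$\frac{\lambda_{\min}}M\|\Delta\|_F^2+\frac\beta2\|\Delta_{\rm off}\|_1\le\zeta\|\Delta\|_F+\kappa\langle\tilde\Theta-\Theta,\Delta\rangle.\tag{7}$$
Applying (5) to the last term cancels the $\ell_1$ norm and proves the inequality of the theorem.

**Final bound.** By Bernstein's inequality, $W$ satisfies the tail condition of Lemma 2. Thus $\mathbb E\|\mathcal T(W)\|_F^2\lesssim(N+S)/T$, and $\mathbb E\zeta^2\lesssim N/T+S\beta^2$.

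As a function of $G=C_0^{-1/2}X$, the quantity $\|\mathcal T(W)\|_F$ is locally Lipschitz, with gradient norm at most $2\lambda_{\max}\|G\|_2/T$. By the Gaussian Poincaré inequality, its variance is $\lesssim(N+T)/T^2$. By Chebyshev's inequality, for large $c'$ it exceeds its mean by more than $c'\sqrt{N/T}$ with probability at most $1/N+1/T$. ∎

## Appendix C. Proof of Proposition 1

Take a local minimizer of (2). For $t\in(0,1]$, replace $(\Theta,\tilde\Theta)$ by $(t\Theta,t\tilde\Theta)$ and each weight $W_k$ by $t^{-k}W_k$. The new point is feasible and the network output is unchanged. The left derivative of the objective at $t=1$ must be nonpositive. The coupling term contributes $\gamma\|\Theta-\tilde\Theta\|_F^2\ge0$ to this derivative, so
$$\langle\hat C,\Theta\rangle+\beta\|\Theta_{\rm off}\|_1\le N .$$
Let $\Gamma_0$ be the sign matrix of $(\Theta_0)_{\rm off}$, with zeros outside its support. Then $\langle\hat C+\beta\Gamma_0,\Theta\rangle\le N$, and the Cauchy–Schwarz inequality gives
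$$\|\Theta-\Theta_0\|_F\ge\frac{\beta\|(\Theta_0)_{\rm off}\|_1+\langle\hat C,\Theta_0\rangle-N}{\|\hat C\|_F+\beta\sqrt S}.\tag{8}$$

We now choose $\Theta_0$. Write $\mathcal I=[\bar\mu-b,\bar\mu+b]$. Let $d$ be the largest power of two not exceeding $\min\{S/N,N/2\}$, so that $d\ge S/(4N)$. Let $H$ be a $d\times d$ Hadamard matrix. Let $B$ be block diagonal, with $\lfloor N/(2d)\rfloor$ blocks
$$\frac1{\sqrt d}\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$$
and zeros elsewhere. Then $\|B\|_2=1$, $B$ has at most $Nd\le S$ nonzero entries, and $\|B\|_1\ge N\sqrt d/2\ge\sqrt{NS}/4$. Take $\Theta_0=\bar\mu I+bB$.

The variable $\langle\hat C,\Theta_0\rangle$ has mean $N$ and variance $2N/T$. By Chebyshev's inequality, the numerator of (8) is at least $b\beta\sqrt{NS}/8$, except with probability $\lesssim1/(T\beta^2S)\lesssim1/N$. Also, $\|\hat C\|_F\le\sqrt N\|\hat C\|_2\le9\lambda_{\max}\sqrt N$, except with probability $e^{-T/2}$. Outside these events,
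$$\|\Theta-\Theta_0\|_F\gtrsim\min\{\beta\sqrt S,\sqrt N\}\gtrsim r .$$
The last step uses $r^2\le2S\ell/T$ and $r^2\le(N+S)\ell/T\le N^2/T\le N$. ∎

## Appendix D. Proof of Theorem 2

Let $\mathcal E_j$ and $\Psi_j$ be the event and the map of Lemma 3 for block $j$. Recall that $n\asymp T$.

**Reduction through Step 4.** Condition on the first two blocks. Let $\Theta$ be either candidate in Step 4, and let $V$ be a matrix of unit Frobenius norm parallel to the difference of the two candidates. The inequality $\mathcal L_3(\hat\Theta)\le\mathcal L_3(\Theta)$ gives
$$\mathcal K(\hat\Theta)\le\mathcal K(\Theta)+|\langle C_0-\hat C_3,V\rangle|\big(\|\hat\Theta-\Theta_0\|_F+\|\Theta-\Theta_0\|_F\big).$$
We have $\mathbb E\langle C_0-\hat C_3,V\rangle^2\le2\lambda_{\max}^2/n$. Hence (4) and Young's inequality yield
$$\mathbb E\|\hat\Theta-\Theta_0\|_F^2\lesssim\min\big\{\mathbb E\|\Theta_{\rm GL}-\Theta_0\|_F^2,\ \mathbb E\|\Theta_{\hat h}-\Theta_0\|_F^2\big\}+1/T.$$
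Theorem 1 with $\kappa=0$ bounds the first expectation by a multiple of $r^2$. This proves the first claim, and also the second when $\sigma\ge1$. It remains to prove, under Assumption 2 with $\sigma<1$, that
$$\mathbb E\|\Theta_{\hat h}-\Theta_0\|_F^2\lesssim\sigma^2r^2+\delta^2+D/T.\tag{9}$$

**Convergence of Steps 1 and 2.** Work on $\mathcal E_1$. Up to a constant matrix,
$$F_h(\Theta)=\big[\Theta-h(\Theta)/P\big]-P^{-1}\operatorname{sym}\big[\Psi_1(h(\Theta))-h(\Theta)\big].$$
On $\mathcal C_{\mathcal I}$, the first part is $(1-p/P)$-Lipschitz by Lemma 1. The second is $p/(2P)$-Lipschitz by Lemmas 1 and 3(ii). The map $\Pi_\kappa$ is a proximal operator, hence nonexpansive. So $\Pi_\kappa\circ F_h$ is a contraction of $\mathcal C_{\mathcal I}$ with factor $1-p/(2P)$. Its unique fixed point $\Theta_h^\infty$ satisfies
$$\|\Theta_h-\Theta_h^\infty\|_F\lesssim T^{-3}\sqrt N\le T^{-2}.\tag{10}$$
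For $h,g\in\mathcal G$, Lemma 3(ii) also gives $\|F_h(\Theta)-F_g(\Theta)\|_F\le\frac3{2P}\|(h-g)(\Theta)\|_F$. Comparing the two fixed-point equations, we obtain
$$\|\Theta_h^\infty-\Theta_g^\infty\|_F\le\frac3p\|(h-g)(\Theta_h^\infty)\|_F.\tag{11}$$

**Error for a good filter.** Let $Z_j$ be the noise matrix of block $j$, and let $\Delta=\Theta_h^\infty-\Theta_0$. We apply (7) with $\tilde\Theta=F_h(\Theta_h^\infty)$. Since $\kappa=P/\sigma$ and $\Delta$ is symmetric, the last term of (7) equals
$$\frac1\sigma\big\langle\Psi_1(A)-\Psi_1(h(\Theta_0)),\Delta\big\rangle-\frac1\sigma\big\langle\Psi_1(h(\Theta_h^\infty))-\Psi_1(h(\Theta_0)),\Delta\big\rangle+\langle Z_1X_1^\dagger,\Delta\rangle .$$
By Lemmas 1 and 3(ii), the first inner product is at most $\frac32\|A-h(\Theta_0)\|_F\|\Delta\|_F$, and the second is at least $(p-p/2)\|\Delta\|_F^2$. We bound the third by (5), which cancels the $\ell_1$ norm in (7). With $\zeta'=\|\mathcal T(Z_1X_1^\dagger)\|_F$, this gives
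$$\frac p2\|\Theta_h^\infty-\Theta_0\|_F\le\sigma(\zeta+\zeta')+\frac32\|A-h(\Theta_0)\|_F.\tag{12}$$
Given $X_1$, the entries of $Z_1X_1^\dagger$ are centered Gaussians. On $\mathcal E_1$ their variances are at most $4/(\lambda_{\min}n)$. Lemma 2 therefore gives $\mathbb E[\zeta'^2\mathbf 1_{\mathcal E_1}]\lesssim r^2$.

Define the pairs $u_h=(\Theta_h-\Theta_0,\ h(\Theta_h)-A)$, with the Euclidean norm $\|\cdot\|$. Choose $h_*\in\mathcal G$ with $\|h_*-h_0\|_\infty\le(NT)^{-1/2}$. Then $\|A-h_*(\Theta_0)\|_F\le\delta+T^{-1/2}$, so (10), (12) and Lemma 1 give
$$\mathbb E\big[\|u_{h_*}\|^2\mathbf 1_{\mathcal E_1}\big]\lesssim\sigma^2r^2+\delta^2+1/T.\tag{13}$$

**Local entropy of the candidates.** Fix the first block, with $X_1$ in $\mathcal E_1$. For $R\ge R_0:=\sqrt{D/T}$, let
$$\mathcal G_R=\{h\in\mathcal G:\|u_h\|\le R\},\qquad\mathcal U_R=\{0\}\cup\{u_h:h\in\mathcal G_R\},$$
and let $\mathsf N(\eta)$ be the $\eta$-covering number of $\mathcal U_R$. For $h,g\in\mathcal G_R$ and $q=h-g$, (10), (11) and Lemma 1 give
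$$\|u_h-u_g\|\lesssim\|q(\Theta_h)\|_F+T^{-2}.$$
We use this in two ways, for scales $c'T^{-2}\le\eta\le R$ with $c'$ large.

First, Lemma 1 gives
$$\|q(\Theta_h)\|_F\le|q|_R:=\|q(\Theta_0)\|_F+R\|q'\|_\infty .$$
This defines a norm on the $(K+1)$-dimensional space of polynomials. Every $h\in\mathcal G_R$ has $\|h(\Theta_0)-A\|_F\le(1+P)R$ and $p\le h'\le P$. Thus $\mathcal G_R$ has diameter $\lesssim R$ in this norm, and a volume argument yields $\log\mathsf N(\eta)\lesssim(K+1)\log(eR/\eta)$. No separation of the eigenvalues of $\Theta_0$ is needed.

Second, $\|q(\Theta_h)\|_F\le\sqrt N\|q\|_\infty$. Uniformly bounded $P$-Lipschitz functions on $\mathcal I$ have $\epsilon$-entropy $\lesssim1/\epsilon$ in the supremum norm [19]. Thus $\log\mathsf N(\eta)\lesssim1+\sqrt N/\eta$.

At smaller scales, $\log\mathsf N(\eta)\le\log(1+|\mathcal G|)\lesssim T^2$. For $\eta\ge R$, $\mathsf N(\eta)=1$. Altogether,
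$$\int_0^\infty\sqrt{\log\mathsf N(\eta)}\,d\eta\lesssim\frac1T+\min\big\{R\sqrt{K+1},\ R+N^{1/4}\sqrt R\big\}\lesssim R\sqrt D.\tag{14}$$
In the case $D=(NT)^{1/3}$, the last step uses $N^{1/4}R_0^{-1/2}=\sqrt D$.

**Selection in Step 3.** Keep the first block fixed. For a pair $u=(U,V)$, set $\Lambda(V)=\phi((A+V)X_2)-\phi(AX_2)$ and
$$\chi(u)=\mathbf 1_{\mathcal E_2}\Big[\langle C_0-\hat C_2,U\rangle+\frac\sigma n\langle Z_2,\Lambda(V)\rangle\Big].$$
On $\mathcal E_2$, the objective of Step 3 equals, up to a term independent of $h$,
$$\mathcal K(\Theta_h)+\frac1{2n}\|\Lambda(h(\Theta_h)-A)\|_F^2-\chi(u_h).$$
On this event, $\|\Lambda(V)\|_F^2/n\asymp\|V\|_F^2$. The upper bound follows from Lemma 3(i), because $\phi$ is 2-Lipschitz. The lower bound follows from Lemma 3(i) and from $\|\Lambda(V)X_2^\dagger\|_F\ge\|V\|_F/2$, which is implied by Lemma 3(ii). By (4), the first two terms of the objective therefore sum to a quantity $\asymp\|u_h\|^2$. Comparing $\hat h$ with $h_*$ gives, for a small $c>0$,
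$$\mathbf 1_{\mathcal E_2}\|u_{\hat h}\|^2\lesssim\|u_{h_*}\|^2+|\chi(u_{h_*})|+\max_{h\in\mathcal G}\big(\chi(u_h)-c\|u_h\|^2\big)_+.\tag{15}$$

We have $\chi(0)=0$ and $\|\chi(u)-\chi(u')\|_{\psi_2}\lesssim\|u-u'\|/\sqrt T$. For the first summand of $\chi$, this is Lemma 3(iii). The increment of the second summand is Gaussian given $X_2$, with standard deviation at most $2\sigma\|X_2\|_2\|V-V'\|_F/n$, and $\|X_2\|_2\lesssim\sqrt n$ on $\mathcal E_2$.

We use Dudley's inequality in the following form [17, Theorem 8.1.6]. If a process on a finite set has increments of $\psi_2$ norm at most $L\|u-u'\|$, then its oscillation has $\psi_2$ norm at most a universal multiple of $L$ times the sum of the entropy integral and the diameter.

Let $R_j=2^jR_0$ and $\chi_j=\max_{u\in\mathcal U_{R_j}}\chi(u)\ge0$. By (14), $\|\chi_j\|_{\psi_2}\lesssim R_jR_0$. Split the candidates into the ball $\|u_h\|\le R_0$ and the shells $R_{j-1}<\|u_h\|\le R_j$. Since $(s-a)_+\le s^3/a^2$ for $s\ge0$ and $a>0$, the last term of (15) has expectation at most
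$$\mathbb E\chi_0+\sum_{j\ge1}\mathbb E\big(\chi_j-cR_j^2/4\big)_+\lesssim R_0^2+\sum_{j\ge1}\frac{R_0^3}{R_j}\lesssim\frac DT .$$
Also, $\mathbb E|\chi(u_{h_*})|\lesssim\|u_{h_*}\|/\sqrt T\le\|u_{h_*}\|^2+1/T$.

**Final bound.** Averaging (15) over the first block and using (13) bounds the contribution of $\mathcal E_1\cap\mathcal E_2$ to (9). Outside this event, $\|\Theta_{\hat h}-\Theta_0\|_F^2\lesssim N$, because both matrices lie in $\mathcal C_{\mathcal I}$. The complement thus contributes $\lesssim Ne^{-cT}\lesssim1/T$. This proves (9). ∎

## Appendix E. Proof of Theorem 3

We use two standard tools [20, Chapter 2].

- *Fano's method.* Suppose that $L\ge2$ models have precision matrices at mutual distance at least $\epsilon$, and mutual KL divergences at most $(\log L)/10$. By Fano's inequality, every test among them errs with average probability at least $1/10$. Every estimator then has worst-case risk at least $\epsilon^2/40$.
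- *Gilbert–Varshamov bound.* For $k\ge1$, the cube $\{\pm1\}^k$ contains at least $\max\{2,e^{k/8}\}$ points at mutual Hamming distance at least $k/4$.

By (4), the chain rule and the Lipschitz property of $\phi$, the data laws of two models $(\Theta,A)$ and $(\Theta',A')$ satisfy
$$\mathrm{KL}\lesssim T\big(\|\Theta-\Theta'\|_F^2+\sigma^{-2}\|A-A'\|_F^2\big).\tag{16}$$
If only $X$ is observed, the second summand is absent. Write $\mathcal I=[\bar\mu-b,\bar\mu+b]$ and $\bar p=(p+P)/2$. The filter $\mu\mapsto\bar p\mu$ belongs to $\mathcal H$.

**A sparse packing.** We construct a set $\mathcal B$ of at least two symmetric matrices, each with at most $S$ nonzero off-diagonal entries, such that for distinct $B,B'\in\mathcal B$,
$$\|B\|_2\lesssim\sqrt N,\qquad\|B\|_F^2\lesssim Tr^2,\qquad\|B-B'\|_F^2\gtrsim Tr^2,\qquad\log|\mathcal B|\gtrsim Tr^2.\tag{17}$$
Let $c'$ be a large universal constant. If $S\ell\le c'N$, diagonal sign matrices from the Gilbert–Varshamov bound suffice.

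Otherwise $S>c'$, because $\ell\le N$. Draw a symmetric $B$ with zero diagonal and independent entries above the diagonal. Each entry takes each of the values $\pm\sqrt\ell$ with probability $\theta/2$ and is zero otherwise, where $\theta=S/(8N^2)$. The expected number $s$ of nonzero entries above the diagonal lies in $[S/32,S/16]$.

Since $\mathbb E\exp(B_{ij}^2)\le1+\theta e^\ell\le2$, the entries have $\psi_2$ norm at most one. Hence $\|B\|_2\lesssim\sqrt N$ with probability at least $3/4$ [17, Corollary 4.4.8]. Call $B$ good if this bound holds and $B$ has between $s/2$ and $2s$ nonzero entries above the diagonal. By Chebyshev's inequality, $B$ is good with probability at least $1/2$.

Fix a good $B^*$, with $s^*$ nonzero entries above the diagonal. If $B$ differs from $B^*$ in at most $s/4$ positions above the diagonal, then it agrees with at least half of these $s^*$ entries. This has probability at most
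$$2^{s^*}(\theta/2)^{s^*/2}=(2\theta)^{s^*/2}\le e^{-s\ell/4}.$$
A maximal family of good matrices that pairwise differ in more than $s/4$ such positions therefore has at least $e^{s\ell/4}/2$ members. It satisfies (17).

Set $\Theta_B=\bar\mu I+tB/\sqrt T$, with $t\le t_0$ for a small constant $t_0$. Since $T\ge N$, these matrices satisfy Assumption 1. Their mutual distances are $\asymp tr$. Fano's method with $t=t_0$ proves the claim for estimators that use only $X$. We now treat the three terms of $\rho^2$.

**Term 1: noise.** Take $A=\bar p\,\Theta_B$ and $t=t_0\min\{1,\sigma\}$. By (16), the divergences are $\lesssim t_0^2Tr^2$. For small $t_0$, the risk is therefore $\gtrsim\min\{1,\sigma^2\}r^2$.

**Term 2: mismatch.** For $\delta>0$, take $A=\bar p\bar\mu I$ in all models and $t=t_0\min\{1,\delta/r\}$. For small $t_0$ we have $\|A-\bar p\,\Theta_B\|_F\le\delta$, so Assumption 2 holds. The divergences are again $\lesssim t_0^2Tr^2$, and the risk is $\gtrsim\min\{\delta^2,r^2\}$.

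**Term 3: unknown filter.** We construct diagonal precision matrices that different filters map to exactly the same $A$.

Let $m$ be the largest odd integer not exceeding $\max\{1,D/2\}$. Then $m\asymp D$, $m\le D\le N$ and $2m-1\le K$. The Chebyshev polynomial of degree $m$ has zeros $s_j=\sin(j\pi/m)$, $|j|\le(m-1)/2$. The associated Hermite–Fejér basis polynomials $f_j$ have degree at most $2m-1$, are nonnegative on $[-1,1]$, sum to one, and satisfy $f_j(s_i)=\mathbf 1\{i=j\}$ [21].

Keep the $k\asymp D$ indices with $|j|\le m/(4\pi)$. For these, $|s_j|\le1/4$, so the nodes $\mu_j=\bar\mu+2bs_j$ lie within $b/2$ of $\bar\mu$. For $\omega\in\{\pm1\}^k$, define
$$h_\omega(\mu)=\bar p\mu+\epsilon\sum_j\omega_jf_j\Big(\frac{\mu-\bar\mu}{2b}\Big),\qquad\epsilon=t_0\sqrt{\frac k{NT}} .$$
The polynomial $\sum_j\omega_jf_j$ is bounded by one on $[-1,1]$. By Bernstein's inequality for polynomials, its derivative is $\lesssim k$ in absolute value on $[-1/2,1/2]$, the interval corresponding to $\mathcal I$. Since $k^3\le NT$, we have $\epsilon k\le t_0$. Hence $h_\omega\in\mathcal H$ for small $t_0$.

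Let $A$ be diagonal with entries in $\{\bar p\mu_j\}$, each repeated at least $\lfloor N/k\rfloor$ times. We have $h_\omega(\mu_j)=\bar p\mu_j+\epsilon\omega_j$, and $\epsilon/p\le b/2$ for small $t_0$. The equation $h_\omega(\mu)=\bar p\mu_j$ therefore has a solution
$$\mu=\mu_j-\omega_j\tau_{j,\omega}\in\mathcal I,\qquad\tau_{j,\omega}\in[\epsilon/P,\epsilon/p].$$
These solutions form a diagonal matrix $\Theta_\omega\in\mathcal C_{\mathcal I}$ with $h_\omega(\Theta_\omega)=A$. Both assumptions thus hold for every $S$ and $\delta$.

For distinct $\omega,\omega'$ in a Gilbert–Varshamov set, $\|\Theta_\omega-\Theta_{\omega'}\|_F^2\asymp N\epsilon^2=t_0^2k/T$. The matrix $A$ is common to all models, so (16) gives divergences $\lesssim t_0^2k$. For small $t_0$, Fano's method gives a risk $\gtrsim k/T\asymp D/T$.

**Final bound.** The largest of $\min\{1,\sigma^2\}r^2$, $\min\{\delta^2,r^2\}$ and $D/T$ is at least $\rho^2/3$. ∎
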